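# The Minimax Price of an Unknown Prior in Metadata-based Multi-Task Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent facing many related bandit tasks pays a price for not knowing how their rewards are distributed. For the linear mixed model with $N$ tasks, $K$ arms, horizon $T$ and $d$ metadata features, Wan, Ge and Song bounded this price by $\tilde O(\sqrt{NdTK}+NK)$, relative to Thompson sampling with the true prior. We prove the bound $\tilde O(K\sqrt{dN}+d^{1/3}(NK)^{2/3})$, relative to the *Bayes-optimal* policy with the true prior. It is sublinear in $N$, polylogarithmic in $T$, and holds for arbitrary metadata and any order of interactions. For $N\ge dK^2$ we prove a worst-case lower bound that matches it in $N$, $K$ and $d$ simultaneously. The exponent $2/3$ is caused by the interleaving of tasks: when tasks arrive one at a time, the optimal exponent of $N$ is $1/2$.

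## 1 Introduction

In a multi-armed bandit (MAB), an agent has to find good arms while collecting reward, and a good prior shortens the search. When the agent serves many users or products, each is a separate task. The prior can then be learned across tasks from their static features, the *metadata*.

Wan, Ge and Song [1] formalized this problem. They measured an algorithm by its *multi-task regret*, the reward lost relative to Thompson sampling (TS) with the true prior (oracle-TS). Their main theorem treats a Gaussian linear mixed model (LMM) with $K<\min(N,T)$. It states that a modified version of their algorithm MTTS has multi-task regret
$$\tilde O\big(\sqrt{NdTK}+NK\big)\tag{1}$$
under any order of interactions.

The second term is linear in $N$, because every task starts with an *alignment period* that pulls all arms. The first term is polynomial in $T$. Moreover, oracle-TS does not make the best use of the prior it is given. We therefore ask: *how much reward must be lost relative to the best possible use of the true prior?*

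**Contribution.** First, we give an algorithm whose regret against the Bayes-optimal oracle is
$$\tilde O\big(K\sqrt{dN}+d^{1/3}(NK)^{2/3}\big).$$
This improves both terms of (1) against a stronger benchmark, and needs no distributional or eigenvalue assumption on the metadata. Against oracle-TS, the regret eventually becomes negative and linear in $N$.

Second, we introduce a *virtual alignment* argument. It bounds the loss of a Bayes-optimal policy under a wrong prior mean, using an alignment period that appears only in the proof.

Third, we prove a lower bound $\tilde\Omega(d^{1/3}(NK)^{2/3})$ for concurrent tasks. For $N\ge dK^2$, this determines the minimax rate, with the worst case taken over models, horizons and orders.

Lastly, we show that the dependence on $N$ drops to $\sqrt N$ for sequential tasks.

These results are statistical. Our algorithm plans by dynamic programming, and we do not claim that it is computationally efficient.

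## 2 Related Work

The closest work is [1], whose analysis adapts the prior alignment technique of Bastani, Simchi-Levi and Zhu [2]. Peleg, Pearl and Meir [3] extend that technique to unknown covariances and general posterior-based algorithms. They obtain $\tilde O(\sqrt{NT})$ relative regret for sequential tasks in fixed dimension. Their benchmark also explores at random at the start of every task, so a cost linear in $N$ remains against a benchmark that does not. Kveton et al. [4] and Simchowitz et al. [5] bound the sensitivity of TS to its prior with a factor $T^2$.

A second line of work bounds the total Bayes regret of hierarchical algorithms [6, 7, 8]. The leading term there is an upper bound on the oracle's regret, so these results do not control the difference from the oracle's actual regret.

The Bayes-optimal benchmark appears in meta reinforcement learning. For example, [9] plans with a prior estimated offline from training tasks. It also appears in the online learning of Pandora's box and related problems [10], where instances arrive sequentially. To our knowledge, no earlier result gives the minimax rate for interleaved bandit tasks.

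Finally, we borrow several ideas. Selecting samples by their confidence width, independently of the rewards, goes back to Auer [11]. Integrating a gap-dependent regret bound over the prior is the method of Lai [12]; see also [13]. The exponent $2/3$ is familiar from partial monitoring, where informative actions are costly [14]. Our lower bound uses a search problem in the style of Weitzman [15] and an interchange identity in the style of Berry [16].

## 3 Metadata-based Multi-task MAB

There are $N$ tasks with $K\ge2$ arms each. The metadata of task $i$ determine a matrix $\Phi_i\in\mathbb R^{K\times d}$ with rows $\phi_{i,a}^\top$. As in [1], we consider the LMM
$$r_i=\mu_i+\delta_i,\qquad \mu_i=\Phi_i\theta,\qquad R_{i,t}=r_{i,A_{i,t}}+\epsilon_{i,t}.$$
Here $A_{i,t}$ and $R_{i,t}$ are the $t$-th action and reward in task $i$. The variables $\delta_i\sim\mathcal N(0,\Sigma)$ and $\epsilon_{i,t}\sim\mathcal N(0,\sigma^2)$ are all independent. The vector $\theta$ is fixed and unknown, while $\Sigma$ and $\sigma>0$ are known.

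Task $i$ lasts $T_i\le T$ rounds. The agent knows $N$ and $T$, and sees $\Phi_i$ and $T_i$ when task $i$ first appears. The metadata, the horizons and the order of interactions are arbitrary but fixed in advance. If they are random and independent of $(\delta,\epsilon)$, we condition on them.

In the *sequential* setting, each task ends before the next begins. In the *concurrent* setting, all tasks play their $t$-th round, one after another, before any plays round $t+1$.

For a single-task policy $\pi$, let $V_t^\pi(\mu)$ be its expected reward over $t$ rounds when $r\sim\mathcal N(\mu,\Sigma)$. Put $V_t(\mu)=\max_\pi V_t^\pi(\mu)$. A maximizer exists by backward induction and is called *Bayes-optimal for $\mu$*. We study
$$MTR^*=\sum_{i=1}^N\Big(V_{T_i}(\mu_i)-\mathbb E\sum_{t=1}^{T_i}r_{i,A_{i,t}}\Big).$$
The $i$-th summand is the *loss* of task $i$. It is nonnegative, since tasks are independent given $\theta$.

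The multi-task regret $MTR$ of [1] is obtained by replacing $V_{T_i}(\mu_i)$ with the expected reward of oracle-TS. Hence $MTR\le MTR^*$.

## 4 Algorithm: MTSA

Our algorithm, Multi-Task planning with Selective Alignment (MTSA), pulls an arm for estimation only while its prior mean is poorly determined. It then plans the rest of the task with a prior estimated from the *other* tasks. We write $\|x\|_G^2=x^\top Gx$. The inputs are specified in Section 5.

> **Algorithm 1: MTSA**
>
> **Input:** thresholds $\eta$ and $W_0$, and a bound $C_3$ on $\|\theta\|$.
>
> Set $G=C_3^{-2}I$. At each decision point, with task index $i$:
>
> 1. If task $i$ has been assigned a policy, follow it.
> 2. Otherwise, if some arm $a$ not yet pulled in task $i$ has $\|\phi_{i,a}\|_{G^{-1}}>\eta$, pull the first such arm. Record this *alignment pull* and set $G\leftarrow G+\phi_{i,a}\phi_{i,a}^\top$.
> 3. Otherwise, set $W_i^2=\sum_a\|\phi_{i,a}\|_{G^{-1}}^2$. Assign the following policy to the remaining rounds of task $i$, and start it now from an empty history.
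>    - If $W_i\le W_0$, use the Bayes-optimal policy for $\hat\mu_i=\Phi_i\hat\theta_i$. Here $\hat\theta_i$ is the ridge estimate, with penalty $C_3^{-2}$, from the alignment pulls recorded so far in tasks other than $i$.
>    - If $W_i>W_0$, use the UCB policy of Lemma 2.

The alignment pulls and the numbers $W_i$ do not depend on any reward. We set $W_i=0$ if task $i$ ends before reaching step 3.

## 5 Regret Analysis

We make two assumptions, with constants known to the agent.

**Assumption 1.** $\|\phi_{i,a}\|\le C_2$ for all $i,a$, and $\|\theta\|\le C_3$.

**Assumption 2.** For some $\kappa\ge1$, we have $\|\mu_i\|_\infty\le\kappa$, $\sigma\le\kappa$ and $\kappa^{-2}I\preceq\Sigma\preceq\kappa^2I$.

The assumptions stated in [1] bound $\Sigma$ only from above, but the proof there is written for $\Sigma=I$ and uses $\Sigma^{-1}$. Some lower bound on $\Sigma$ is necessary for a result polylogarithmic in $T$, since $\Sigma=0$ gives a linear bandit with $NT$ rounds. We do not need the eigenvalue condition on $\mathbb E(\Phi_i^\top\Phi_i)$ imposed in [1].

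Throughout, $c$ and $C$ denote positive absolute constants, and
$$\ell=\log\big(3\kappa NKT(1+C_2C_3)\big).$$

**Theorem 1.** *Suppose Assumptions 1–2 hold and $d\le N$. Run MTSA with*
$$\eta=\min\Big\{\Big(\frac d{NK}\Big)^{1/3},\Big(\frac d{NK^2}\Big)^{1/4}\Big\},\qquad W_0=\frac1{1200\kappa^4\ell}.$$
*Then, for every order of interactions,*
$$MTR\le MTR^*\le C(\kappa\ell)^C\Big(K\sqrt{dN}+d^{1/3}(NK)^{2/3}\Big).$$

If $d>N$, running UCB in every task gives the same bound by Lemma 2. Compared with (1), the first term is smaller by the factor $\sqrt{T/K}$ and the second by $(NK/d)^{1/3}$. In particular, the loss per task tends to zero as $N$ grows. For the benchmark of [1], more is true.

**Proposition 1.** *Under Assumption 2, if $T_i=T\ge2$ for all $i$, then $MTR\le MTR^*-c'N$, where $c'>0$ depends only on $(K,T,\Sigma,\sigma,\kappa)$. Hence, with the other parameters fixed, MTSA has $MTR\le-c'N/2$ for all large $N$.*

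Thus $MTR^*$ is the quantity for which a lower bound is meaningful. The next theorem shows that the term $d^{1/3}(NK)^{2/3}$ cannot be improved.

**Theorem 2.** *Let $2\le d\le N$ and consider the concurrent setting. In each case below there is a model such that every algorithm satisfies the stated bound for some $\theta$. Assumptions 1–2 hold with $C_3=\sqrt d$.*

*(i) For every sufficiently large $K$ divisible by $6$, with $T_i=K/6$ and $\kappa,C_2\le C\log^3(NK)$,*
$$MTR^*\ge\frac{c\,d^{1/3}(NK)^{2/3}}{\log^{3/2}(NK)}.$$

*(ii) For $K=3$, $T_i=2$, $\sigma=1$, diagonal $\Sigma$ and $\kappa,C_2\le C$, we have $MTR^*\ge c\,d^{1/3}N^{2/3}$. In this model the lower bound $c\sqrt{dN}$ holds under every order.*

The second term of Theorem 1 dominates when $N\ge dK^2$, and part (i) then matches it up to logarithmic factors. Part (i) uses a small $\sigma$. Part (ii) shows that the exponents of $N$ and $d$ are already forced with unit noise and independent arms.

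In both constructions, the best early decisions depend on arms that the oracle pulls only later. Concurrent tasks must all make their early decisions first, so this information has to be paid for. Sequential tasks escape the difficulty.

**Proposition 2.** *Under Assumptions 1–2, in the sequential setting, some algorithm has $MTR^*\le C'\ell^Cd\sqrt N$, where $C'$ depends only on $(K,\kappa,C_2,C_3)$.*

## 6 Discussion

We have determined the worst-case price of an unknown prior in the LMM when $N\ge dK^2$, and shown that its growth in $N$ depends on the order of interactions. Several questions remain. For $d\le N<dK^2$, our bounds differ by a factor of at most $K^{1/3}$, apart from logarithms. The lower bounds use particular horizons, so smaller rates may be possible when every task is very long. Finally, we do not know whether the rate can be attained in time polynomial in $K$.

## A Main Proof

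We write $a\lesssim b$ for $a\le C(\kappa\ell)^Cb$, and put $M=4\kappa\sqrt\ell$. If $r\sim\mathcal N(\mu,\Sigma)$ with $\|\mu\|_\infty\le2\kappa$, then $\mathbb E\|r\|_\infty\le M$ and $\mathbb E\|r\|_\infty^2\le CM^2$. The letter $Z$ denotes a standard normal variable. The lemmas stated in this section are proved in Appendix B.

### A.1 Upper bound

The main step is a sensitivity bound. A Bayes-optimal policy must do at least as well as a policy that samples a few arms and then decides whether to switch to a competitor. The samples cost only a few rounds, whatever the horizon. Yet they suffice to represent the likelihood ratio between two priors.

**Lemma 1** (Virtual alignment). *Let $\|\mu\|_\infty\le\kappa$ and $\Delta=\|\hat\mu-\mu\|\le\Delta_0:=(64\kappa^3\sqrt\ell)^{-1}$. If $\hat\pi$ is Bayes-optimal for $\hat\mu$ with horizon $t\le T$, then*
$$V_t(\mu)-V_t^{\hat\pi}(\mu)\lesssim\sqrt K\Delta+K\Delta^2+1/N.$$

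The next lemma covers tasks whose prior is poorly estimated.

**Lemma 2** (Fallback policy). *Let $\pi$ be UCB for horizon $t\le T$ and noise level $\kappa$. If $\|\mu\|_\infty\le\kappa$, then $t\,\mathbb E\max_ar_a-V_t^\pi(\mu)\lesssim K$.*

**Lemma 3** (Alignment pulls). *Let $n_i$ be the number of alignment pulls in task $i$. Then*
$$\sum_in_i\le4d\ell/\eta^2,\qquad\sum_iW_i^2\le NK\eta^2+2d\ell.$$
*Whenever $\hat\mu_i$ is computed, it is independent of $r_i$ and of the noise in task $i$. With probability at least $1-1/(NT)$, it satisfies $\|\hat\mu_i-\mu_i\|\le18\kappa\sqrt\ell\,W_i\le\Delta_0$.*

*Proof of Theorem 1.* Let $t_i=T_i-n_i$, which is deterministic, and let $\pi_i$ be the policy assigned to task $i$. We have $V_{T_i}(\mu_i)\le V_{t_i}(\mu_i)+Mn_i$, and each alignment pull has expected reward at least $-M$. By the independence in Lemma 3,
$$MTR^*\le2M\sum_in_i+\sum_{i:t_i>0}\mathbb E\big[V_{t_i}(\mu_i)-V_{t_i}^{\pi_i}(\mu_i)\big].$$

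If $W_i\le W_0$, Lemmas 1 and 3 show that the $i$-th term of the last sum is $\lesssim\sqrt KW_i+KW_i^2+1/N$. Here the failure event of Lemma 3 contributes at most $2M/N$. If $W_i>W_0$, Lemma 2 shows that the term is $\lesssim K\le KW_i^2/W_0^2\lesssim KW_i^2$.

Lemma 3 and the Cauchy–Schwarz inequality now give
$$MTR^*\lesssim\frac d{\eta^2}+NK\eta+NK^2\eta^2+\sqrt{NKd}+Kd.$$
By the choice of $\eta$,
$$\frac d{\eta^2}=\max\{d^{1/3}(NK)^{2/3},K\sqrt{dN}\},\qquad NK\eta\le d^{1/3}(NK)^{2/3},\qquad NK^2\eta^2\le K\sqrt{dN}.$$
The last two terms are at most $K\sqrt{dN}$, since $d\le N$. □

### A.2 Lower bound

For a history $h$ of one task, let $|h|$ be its length and $V(h)$ the optimal expected future reward given $\theta$. Let $Q(h,a)$ be the same quantity when the next arm is forced to be $a$, and put $\Gamma(h,a)=V(h)-Q(h,a)\ge0$. Given $\theta$, the other tasks carry no information about $r_i$. Telescoping therefore gives
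$$\text{loss of task }i=\mathbb E\sum_t\Gamma(h_{i,t},A_{i,t}),\tag{2}$$
where $h_{i,t}$ is the history of task $i$ before its $t$-th round. This identity and the next lemma also apply when a pull returns extra observations about its task.

Consider a single-task model with prior mean $\mu^0+\vartheta b$, where $b\in\{-1,0,1\}^K$, $\vartheta=\pm\varepsilon$ and $0<\varepsilon\le1$. Mark some pairs $(h,a)$ as *revealing* and some histories as *cold*. To each cold history attach disjoint sets of arms $\mathcal A_+(h)$ and $\mathcal A_-(h)$. We require the following during the first $T_0$ rounds, for every policy.

- **(L1)** The law of the observation given $(h,a)$ depends on $\vartheta$ only if $(h,a)$ is revealing. In that case the KL divergence between its two versions is at most $\iota\le1/4$.
- **(L2)** The expected number of revealing pulls with $\Gamma<c_1$ is at most $1/N$.
- **(L3)** In each round the history is cold with probability at least $3/4$. At a cold history, under $\vartheta=\pm\varepsilon$, every arm outside $\mathcal A_\pm(h)$ has $\Gamma\ge c_2\varepsilon$.

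**Lemma 4** (Reduction to testing). *Assume (L1)–(L3) and let $n=\lfloor N/(d-1)\rfloor$. There are features with $\|\phi_{i,a}\|\le\|\mu^0\|_\infty+1$ such that, in the concurrent setting, every algorithm satisfies*
$$\max_{\theta\in\{1\}\times\{\pm\varepsilon\}^{d-1}}MTR^*\ge\frac{d-1}8\min\Big\{\frac{c_1}\iota,\ c_2\varepsilon nT_0\Big\}.$$

We now describe the instance for part (i). Put $T=K/6$, define $u$ by $\mathbb P(Z>u)=1/T$, and set
$$\gamma=\frac1{100u},\qquad\alpha=u^{-3},\qquad\zeta=\frac1{u\log(NT)}.$$
The arms form $2T$ groups of three. Half of the groups have sign $s_j=1$ and half have $s_j=-1$. Take independent $w_j\sim\mathcal N(-u,1)$ and $\xi_j,\xi_j'\sim\mathcal N(0,\zeta^2)$. The mean rewards in group $j$ are
$$\text{probe: }\alpha w_j,\qquad\text{middle: }w_j+\xi_j+s_j\vartheta,\qquad\text{top: }2w_j-\gamma+\xi_j'.$$
In the *idealized model*, $\sigma=0$ and the first pull in group $j$ also reveals $w_j$.

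**Lemma 5** (Search instance). *Let $T$ exceed a suitable absolute constant and let $\varepsilon\le\zeta/3$. The idealized model satisfies (L1)–(L3) with $T_0=\lfloor T/20\rfloor$, $\iota=2\varepsilon^2/\zeta^2$, $c_1=\gamma/250$ and an absolute constant $c_2>0$. Its optimal value is attained without the extra observations.*

*Proof of Theorem 2.* (i) Take $\varepsilon=(\zeta/3)(nT)^{-1/3}$. In the idealized model, Lemmas 4 and 5 give
$$\max_\theta MTR^*\ge c\,\zeta d(nT)^{2/3}.$$
This has the claimed order, since $u\asymp\sqrt{\log T}$.

The prior means are $O(u)$ and $\|\Sigma\|\le C$. The linear map that recovers $(w_j,\xi_j,\xi_j')$ from the three mean rewards, after centering, has norm $O(1/(\alpha\zeta))$. Hence we may take $\kappa=C/(\alpha\zeta)\le C\log^3(NK)$.

It remains to pass to $\sigma>0$. Any algorithm for the noisy model can be run in the idealized one by adding noise. So it suffices to show that the oracle's value approaches its noiseless value as $\sigma\to0$.

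Let $Y_a$ be the first noisy observation of arm $a$, and run the noiseless optimal policy with $Y$ in place of $r$. Since $Y\sim\mathcal N(\mu,\Sigma+\sigma^2I)$, dominated convergence of the densities shows that $\mathbb E\sum_tY_{A_t}$ tends to the noiseless value. The true expected reward differs from it by at most $T\,\mathbb E\|Y-r\|_\infty\to0$. A sufficiently small $\sigma>0$ therefore preserves half of the lower bound.

(ii) Let $\psi(x)=\mathbb E(x+Z)^+$, $x_1=-0.1$ and $x_2=-0.2$. By convexity, $x_a+\psi(x_a)\ge\psi(0)+3x_a/2>0$. Put $\rho_a=1/(x_a+\psi(x_a))$ for $a=1,2$, and $\rho_3=1$.

Take prior mean $(\rho_1x_1,\rho_2x_2,\vartheta)$ and diagonal $\Sigma$ with $\Sigma_{aa}/\sqrt{1+\Sigma_{aa}}=\rho_a$. The first pull of arm $a$ then moves its posterior mean by $\rho_aZ$. For small $|\vartheta|$, the values at the empty history satisfy
$$Q_a(\vartheta)=\rho_ax_a+\vartheta+\rho_a\psi(x_a-\vartheta/\rho_a)\quad(a=1,2),\qquad Q_3(\vartheta)\le2\vartheta+\psi(0)<0.41.$$
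For $a=1,2$ we have $Q_a(0)=1$ and $Q_a'(0)=\mathbb P(Z>x_a)$, so $Q_2'(0)>Q_1'(0)$.

Declare arm 3 revealing and the empty history cold, with $\mathcal A_+=\{2\}$ and $\mathcal A_-=\{1\}$. For small $\varepsilon$, conditions (L1)–(L3) hold with $T_0=1$, $\iota=2\varepsilon^2$, $c_1=1/2$ and an absolute constant $c_2$. Lemma 4 with $\varepsilon=cn^{-1/3}$ gives the first claim.

Under any order, flipping one sign of $\theta$ changes the law of all the data by KL divergence at most $Cn\varepsilon^2$. This follows by data processing from the vectors $r_i$, as $\Sigma_{33}\ge1$. With $\varepsilon=c/\sqrt n$ the divergence is at most $1/2$, and the testing step in the proof of Lemma 4 gives $cd\sqrt n\ge c\sqrt{dN}$. □

## B Proof of Lemmas and Propositions

### B.1 Proof of Lemma 1

Assume $\Delta>0$, and let $\pi$ be Bayes-optimal for $\mu$. Let $F(r)$ be the expected reward of $\pi$ minus that of $\hat\pi$, given $r$. Expectations below are under $r\sim\mathcal N(\hat\mu,\Sigma)$ and $Y\mid r\sim\mathcal N(r,\sigma^2I)$. Then $g:=-\mathbb EF\ge0$ and $\|F\|_{L^2}\le CTM$.

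**The virtual alignment period.** For $S\subseteq[K]$, put $F_S=\mathbb E[F\mid Y_S]$. Consider the following procedure. Pull each arm of $S$ once, obtaining $Y_S$. Then start $\pi$ afresh if $F_S>0$, and $\hat\pi$ otherwise, and run it for $t$ rounds.

The second stage has expected reward $V_t(\hat\mu)+\mathbb EF_S^+$. Cutting the whole procedure off after $t$ rounds gives a valid policy. Relative to the second stage, this policy adds $|S|$ pulls and removes $|S|$ pulls, which costs at most $2M|S|$. Its value cannot exceed $V_t(\hat\mu)$, so $\mathbb EF_S^+\le2M|S|$. Therefore
$$\mathbb E|F_S|=2\,\mathbb EF_S^++g\le g+4M|S|.\tag{3}$$

**Change of measure.** Let $v=\Sigma^{-1}(\mu-\hat\mu)$ and $X_S=v_S^\top(Y_S-\hat\mu_S)$. The variable $X_S$ is centered Gaussian with standard deviation $s_S\le\sqrt2\kappa\|v_S\|$. Write $X$ and $s$ when $S=[K]$, and put $\Lambda=\exp(X-s^2/2)$. Then
$$\mathbb E[\Lambda\mid r]=\exp\big(v^\top(r-\hat\mu)-v^\top\Sigma v/2\big),$$
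which is the density of $\mathcal N(\mu,\Sigma)$ with respect to $\mathcal N(\hat\mu,\Sigma)$. Hence
$$V_t(\mu)-V_t^{\hat\pi}(\mu)=\mathbb E[F\Lambda]=-g+\mathbb E[FX]+\mathbb E[F(\Lambda-1-X)].\tag{4}$$

Put $z=8\sqrt\ell$ and $y=16\kappa^3\sqrt\ell\,\Delta\le1/4$. Since $\|v\|\le\kappa^2\Delta$, we have $\sqrt2\kappa z\|v\|\le y$. We also have
$$\|F\|_{L^2}\,\mathbb P(|Z|>z)^{1/4}\le CTMe^{-8\ell}\le C/N.\tag{5}$$

**The linear term of (4).** Split according to whether $|X_S|\le zs_S$. Hölder's inequality with exponents $(2,4,4)$ and (5) give
$$\mathbb E[FX_S]=\mathbb E[F_SX_S]\le zs_S\,\mathbb E|F_S|+Cs_S/N.$$
Let $m=\min\{K,\lfloor1/(4y^2)\rfloor\}$, and partition $[K]$ into $m$ sets of size at most $2K/m$. Over these sets, $\sum_Szs_S\le y\sqrt m\le1/2$. Summing and using (3),
$$\mathbb E[FX]\le\frac g2+\frac{8MKy}{\sqrt m}+\frac CN\le\frac g2+8M\sqrt Ky+23MKy^2+\frac CN.$$
The last step holds because either $m=K$ or $m\ge1/(8y^2)$.

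**The remainder of (4).** On $\{|X|\le zs\}$ we have $|\Lambda-1-X|\le2y^2$. Also $\|\Lambda-1-X\|_{L^4}\le C$, since $s\le1$. Conditioning on $Y$ and using (3) and (5),
$$\mathbb E[F(\Lambda-1-X)]\le2y^2(g+4MK)+\frac CN\le\frac g8+8MKy^2+\frac CN.$$

The multiples of $g$ in (4) have a nonpositive sum. What remains is $8M\sqrt Ky+31MKy^2+C/N$. □

### B.2 Proof of Lemma 2

Let $\Delta_a=\max_br_b-r_a$. Given $r$, UCB pulls an arm with $\Delta_a>0$ at most $3+16\kappa^2\log t/\Delta_a^2$ times in expectation [17, proof of Theorem 7.1].

Given the other coordinates, $r_a$ is Gaussian with variance $1/(\Sigma^{-1})_{aa}\ge\kappa^{-2}$. Thus $\Delta_a$ has density at most $\kappa$ on $(0,\infty)$. Gaps below $1/t$ cost at most $1$ per arm. So arm $a$ contributes at most
$$1+3\,\mathbb E\Delta_a+16\kappa^2\ell\;\mathbb E\big[\Delta_a^{-1}\mathbb I(\Delta_a>1/t)\big]\le1+6M+16\kappa^2\ell(1+\kappa\ell)\lesssim1.\qquad\square$$

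### B.3 Proof of Lemma 3

Suppose an alignment pull has squared width $x=\|\phi\|_{G^{-1}}^2$ before the update. After the update its squared width is $x/(1+x)\le\log(1+x)$, and $\log\det G$ has increased by $\log(1+x)$. Summing over all alignment pulls,
$$\sum\frac x{1+x}\le d\log(1+NKC_2^2C_3^2)\le2d\ell.$$
Each summand is at least $\eta^2/2$, which proves the first bound. When $W_i$ is computed, every unpulled arm has width at most $\eta$, and widths never increase. This proves the second.

The alignment design is deterministic, so $\hat\mu_i$ depends only on the random effects and noise of other tasks. Let $G_{-i}$ be $G$ with the terms of task $i$ removed. As $W_i^2\le1/2$, we have $G_{-i}\succeq G/2$.

Each task–arm pair is recorded at most once, so the vector of regression errors has covariance at most $2\kappa^2I$. Hence $\phi^\top(\hat\theta_i-\theta)$ is Gaussian with variance at most $2\kappa^2\|\phi\|_{G_{-i}^{-1}}^2$. Its mean has absolute value
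$$C_3^{-2}|\phi^\top G_{-i}^{-1}\theta|\le\|\phi\|_{G_{-i}^{-1}}.$$
By a union bound over arms, with probability at least $1-2Ke^{-32\ell}\ge1-1/(NT)$,
$$\|\hat\mu_i-\mu_i\|\le(1+8\sqrt2\kappa\sqrt\ell)\sqrt2\,W_i\le18\kappa\sqrt\ell\,W_i.$$
Finally, $18\kappa\sqrt\ell\,W_0\le\Delta_0$. □

### B.4 Proof of Lemma 4

Split the tasks into $d-1$ blocks of size $n$ or $n+1$. In block $k$, let $\phi_{i,a}=\mu_a^0e_1+b_ae_{k+1}$, so that $\vartheta=\theta_{k+1}$.

Fix a block and the signs of all other blocks. Let $L_\pm$ be the total loss of this block under $\vartheta=\pm\varepsilon$. Let $P_\pm$ be the law of the first $NT_0$ interactions, which are the first $T_0$ rounds of every task. The chain rule, (L1), (L2) and (2) give
$$KL(P_+\|P_-)\le\iota(L_+/c_1+1).$$
So either $L_+\ge c_1/(4\iota)$ or the divergence is at most $1/2$.

In the second case the total variation distance is at most $1/2$, by Pinsker's inequality. The sets $\mathcal A_\pm$ are disjoint, so each early decision $A$ in the block satisfies
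$$P_+(\text{cold},A\notin\mathcal A_+)+P_-(\text{cold},A\notin\mathcal A_-)\ge P_+(\text{cold})-\tfrac12\ge\tfrac14.$$
By (L3) and (2), $L_++L_-\ge c_2\varepsilon nT_0/4$. Averaging over all signs and summing over blocks completes the proof. □

### B.5 Proof of Lemma 5

By symmetry take $\vartheta=\varepsilon$, and call a group *good* if $s_j=1$ and *bad* otherwise. A group and its arms are *open* once one of its arms has been pulled, and *closed* before that.

At a history $h$, let $m_a$ be the posterior mean of $r_a$, and let $t=T-|h|$. Given $h$, the open arms and the closed groups are mutually independent. Each open arm is either known or Gaussian with standard deviation $\zeta$.

A quantity is *negligible* if it is $O((NT)^{-p})$ for every $p$, uniformly over the histories considered. Since $\gamma/\zeta=\log(NT)/100$, both $\mathbb P(|\xi_j|>c\gamma)$ and $\mathbb E(|\xi_j|-c\gamma)^+$ are negligible. Also $\varepsilon=o(\gamma)$ and $\alpha u=o(\gamma)$ as $T\to\infty$. For fixed real $k$, Mills' ratio gives
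$$\mathbb P(w_j>k\gamma)=\frac{e^{-k/100}+o(1)}T,\qquad\mathbb E(w_j-k\gamma)^+=\frac{e^{-k/100}+o(1)}{uT}.\tag{6}$$

Every mean reward in group $j$ is at most $2(w_j+\gamma)^++(\max\{\xi_j,\xi_j'\}-\gamma/2)^+$. By (6), this has expectation at most $3/(uT)$. Consequently,
$$\mathbb E\big[(\max_ar_a)^+\mid h\big]\le1+\max_{a\text{ open}}m_a^+,\tag{7}$$
where an empty maximum is zero.

**Step 1: replacing an arm.** Let $B=\{a\}$ if $a$ is open, and let $B$ be the group of $a$ otherwise. Let $b\notin B$ be open. Take the policy that pulls $a$ and then acts optimally. Feed it a simulated independent copy of the arms in $B$. Whenever it asks for one of them, pull $b$ instead and ignore the outcome. Comparing rewards gives
$$\Gamma(h,a)\ge m_b-m_a-t\,\mathbb E\big[(\max_{a'\in B}r_{a'}-r_b)^+\mid h\big].$$
Closed arms have $m_a\le0$, so we obtain two bounds.

- **(G1)** If $a$ and $b$ are open and $m_b\ge m_a+\gamma/4$, then $\Gamma(h,a)\ge\gamma/5$.
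- **(G2)** If $a$ is closed and $b$ is open with $m_b\ge\gamma/4$, then $\Gamma(h,a)\ge m_b-3t/(uT)$, up to a negligible error.

**Step 2: groups should be opened by their probes.** We claim:

- **(G3)** If $a$ is the middle or top arm of a closed group $j$, then $\Gamma(h,a)\ge1$.

If some open arm has $m_b\ge2$, this follows from (G2). Otherwise, let $\pi$ pull $a$ and then act optimally. We modify $\pi$ to pull the probe of group $j$ first.

If $w_j\le-\gamma$, simulate arm $a$ given $w_j$, and replace all its pulls by the probe. The conditional mean of $a$ is at most $w_j+\varepsilon\le\alpha w_j-\gamma/2$. The first round thus gains at least
$$\mathbb E[(\alpha w_j-w_j-\varepsilon)\,\mathbb I(w_j\le-\gamma)]\ge u/2,$$
and later rounds lose a negligible amount.

If $w_j>-\gamma$, run $\pi$ one round late and drop its last round. By (6) and (7), this loses at most
$$\mathbb E[(\max_{a'}r_{a'}-\alpha w_j)\,\mathbb I(w_j>-\gamma)\mid h]=O(1/T).$$
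This proves (G3). A probe determines $w_j$ by itself, so the last assertion of the lemma follows.

**Step 3: good groups are preferable.** Let $a$ be the probe of a closed bad group $j$, and let $\pi$ pull $a$ and then act optimally. At least $t$ good groups are closed, and $\pi$ opens at most $t-1$ of them. By exchangeability it may open them in a fixed order, so one of them is never used.

Use that group in place of $j$, subtracting $2\varepsilon$ from the observations of its middle arm. If $\nu_j$ is the number of pulls of the middle arm of $j$ under $\pi$, this shows:

- **(G4)** The probe of a closed good group has $Q$-value at least $Q(h,a)+2\varepsilon\,\mathbb E\nu_j$. In particular, $\Gamma(h,a)\ge2\varepsilon\,\mathbb E\nu_j$.

**Step 4: the search continues while no arm is high.** We claim:

- **(G5)** If $|h|\le T/10$ and all open arms have $m_a\le5\gamma$, then the probe $b$ of a closed good group has negligible $\Gamma(h,b)$.

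By (G3) and (G4), some optimal policy $\pi$ from $h$ opens only good groups, through their probes, in a fixed order starting with $b$. Pulls of known arms give no information. We may therefore move them to a final phase, in which $\pi$ repeats the best known arm.

Let $E$ be the event that no unobserved $\xi_j$ or $\xi_j'$ in the groups open at $h$ exceeds $\gamma$. Suppose that on $E$ the policy enters its final phase without pulling $b$. It has then made at most $T/5$ further pulls, so at least $0.7T$ rounds remain. Its best known value is some $x\le6\gamma$.

It could instead pull $b$, and then play whichever of the best known arm and the new top arm has the higher posterior mean. By (6), this gains at least
$$\frac T2\,\mathbb E(2w_j-7\gamma)^+-6\gamma-\alpha u=\frac{e^{-0.035}-0.06-o(1)}u>0,$$
contradicting optimality. Hence $\pi$ pulls $b$ almost surely on $E$.

Now pull $b$ at once and then follow $\pi$. Skip its first request for $b$, or drop its last round if there is no such request. The total reward is unchanged on $E$. The complement of $E$ has negligible probability, and its contribution is negligible by Cauchy–Schwarz. This proves (G5).

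**Step 5: early pulls of moderate open arms are costly.** We claim:

- **(G6)** If $|h|\le T/20$ and $a$ is open with $m_a\le3\gamma$, then $\Gamma(h,a)\ge\gamma/250$.

Let $f(s)$ be the infimum of $\Gamma(h,a)$ over histories of length $s$ and open arms with $m_a\le3\gamma$, capped at $\gamma/5$. Take such a pair with $s+1\le T/10$, and suppose (G1) does not apply. Then all open arms have posterior mean below $3.25\gamma$.

Let $b$ be the probe of a closed good group, and let $h_a$ and $h_b$ be the histories after pulling $a$ and $b$. Pulling both arms in either order gives the same reward and information. Therefore
$$\Gamma(h,a)+\mathbb E\,\Gamma(h_a,b)=\Gamma(h,b)+\mathbb E\,\Gamma(h_b,a).$$

If $r_a\le5\gamma$, then (G5) applies at $h_a$. Otherwise we use $\Gamma(h_a,b)\le\mathbb E[\max_{a'}r_{a'}\mid h_a]-m_b\le r_a+2$. This follows from (7) by pulling $b$ and then delaying the optimal policy by one round. Thus $\mathbb E\,\Gamma(h_a,b)$ is negligible.

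By (6), with probability at least $1/(2T)$ the top arm opened by $b$ has posterior mean at least $3.25\gamma$. In that case (G1) applies to $(h_b,a)$. Hence, up to a negligible error,
$$f(s)\ge\frac1{2T}\cdot\frac\gamma5+\Big(1-\frac1{2T}\Big)f(s+1).$$
For $s\le T/20$ we can iterate at least $T/20-1$ times. Since $f\ge0$, this gives $f(s)\ge(1-e^{-1/40}-o(1))\gamma/5\ge\gamma/250$.

**Step 6: conditions (L1) and (L2).** Call the first pull of each middle arm revealing. Then (L1) holds with $\iota=2\varepsilon^2/\zeta^2\le1/4$.

Consider a revealing pull $a$ in group $j$ during the first $T_0$ rounds. If the group is closed, (G3) applies. If it is open and $m_a\le3\gamma$, (G6) applies.

Otherwise $w_j>3\gamma-\varepsilon$. Unless $\xi_j'<-\gamma$, the top arm then has posterior mean at least $2w_j-2\gamma\ge m_a+\gamma/4$, and (G1) applies. The expected number of groups with $\xi_j'<-\gamma$ is negligible. This proves (L2).

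**Step 7: condition (L3).** Call $h$ cold if all open groups have $w_j\le-\gamma$ and all observed rewards are nonpositive. Each newly opened group has $w_j>-\gamma$ or $\max\{\xi_j,\xi_j'\}>\gamma/2$ with probability at most $2/T$. So the history stays cold for $T_0$ rounds with probability at least $0.9$.

Let $\mathcal A_\pm(h)$ consist of the probes of closed groups with $s_j=\pm1$. At a cold history, open arms have $m_a\le0$ and are covered by (G6). Closed middle and top arms are covered by (G3). As $\varepsilon\le\gamma$, only the probe of a closed bad group $j$ remains.

Consider the event on which

- $w_j\in[0.4\gamma,0.6\gamma]$,
- every other group $k$ closed at $h$ has $w_k\le-\gamma$, and
- all unobserved $\xi_k$ and $\xi_k'$ are at most $\gamma/20$ in absolute value.

By (6), its probability given $h$ is at least $c/T$. On this event, at every later history, the middle arm of $j$ has posterior mean at least $w_j-\gamma/20-\varepsilon\ge\gamma/3$. The top arm of $j$ has posterior mean at most $2w_j-0.95\gamma$, and every other open arm has at most $\alpha\gamma$. So the middle arm leads all other open arms by at least $\gamma/4$.

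When $t\le T/2000$ we have $3t/(uT)\le0.15\gamma$. Then (G1) and (G2) show that the middle arm of $j$ is the only optimal action. Thus $\mathbb E\nu_j\ge(c/T)\lfloor T/2000\rfloor$, which is bounded below by a positive absolute constant. Now (G4) gives (L3). □

### B.6 Proof of Proposition 1

Replace the last action of oracle-TS by the arm with the highest posterior mean. The expected gain is $\mathbb E[\max_bm_b-m_{A_T}]$. It suffices to bound this below uniformly over $\|\mu\|_\infty\le\kappa$.

Since $\Sigma$ is nonsingular, some column $\Sigma e_a$ is not a constant vector. Restrict to histories whose first $T-1$ pulls all use arm $a$. On them, $m=\mu+\tau\Sigma e_a$, where $\tau$ is a nonconstant affine function of the rewards. So $m$ is not a constant vector for almost every reward sequence.

TS selects every arm with a positive probability that is continuous in the posterior mean. The restricted gain is therefore the integral, over reward sequences, of a jointly continuous nonnegative function that is positive almost everywhere. It is positive for each $\mu$, and lower semicontinuous in $\mu$ by Fatou's lemma. Its minimum over the compact box is thus positive. □

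### B.7 Proof of Proposition 2

We use optimism for short tasks and Lemma 1 for long ones. In this proof, $\lesssim$ may also hide constants depending on $(K,\kappa,C_2,C_3)$.

**Estimation.** Given the past and the action, each reward is Gaussian with known variance and a mean affine in $\theta$. After standardization, it has the form $x^\top\theta+Z$ with $x$ predictable. Let $J_i=\sum xx^\top$ over task $i$. This is the Hessian of the task's negative log-likelihood, so
$$J_i=\Phi_{i,S}^\top(\Sigma_{SS}+\sigma^2D^{-1})^{-1}\Phi_{i,S},$$
where $S$ is the set of pulled arms and $D$ is the diagonal matrix of their counts. With $\lambda=\kappa^2KC_2^2$, we get
$$(2\kappa^2)^{-1}\Phi_{i,S}^\top\Phi_{i,S}\preceq J_i\preceq\lambda I.\tag{8}$$

Let $U_i=\lambda I+\sum_{k<i}J_k$, and let $\bar\theta_i$ be the corresponding ridge estimate. By [18, Theorem 2], with probability at least $1-1/(NT)$, for all $i$,
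$$\|\bar\theta_i-\theta\|_{U_i}\le\sqrt{\log\det(U_i/\lambda)+2\log(NT)}+\sqrt\lambda\,C_3\le\beta:=\sqrt{3d\ell}+\sqrt\lambda\,C_3.$$
Tasks at whose start this inequality fails contribute at most $2M$ in total.

Put $q_i^2=\mathbb E[\operatorname{tr}(U_i^{-1}J_i)\mid\text{earlier tasks}]$. Since $J_i\preceq U_i$,
$$\mathbb E\sum_iq_i^2\le2\,\mathbb E\log\det(U_{N+1}/\lambda)\le2d\ell.$$
By Cauchy–Schwarz, it suffices to make the conditional loss of task $i$ be $\lesssim\beta q_i+1/N$ whenever $\|\bar\theta_i-\theta\|_{U_i}\le\beta$.

**Long tasks.** Put $\omega_i^2=\operatorname{tr}(\Phi_iU_i^{-1}\Phi_i^\top)$. Use the Bayes-optimal policy for $\Phi_i\bar\theta_i$ if $\beta\omega_i\le\Delta_0$, and UCB otherwise. By Lemmas 1 and 2, the loss is $\lesssim\beta\omega_i+1/N$. The regret against the best arm is at most some $B_0\lesssim1$.

The event that arm $a$ is never pulled is conditionally independent of $r_a$ given the other coordinates $r_{-a}$. With probability at least $3/4$, $r_{-a}$ lies in a ball whose radius depends only on $(K,\kappa)$. On that ball,
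$$\mathbb E[(r_a-\max_{b\ne a}r_b)^+\mid r_{-a}]\ge c_*$$
for some $c_*=c_*(K,\kappa)>0$. Missing arm $a$ with probability above $1/2$ would thus cause regret above $c_*T_i/4$.

We use this policy when $T_i\ge T_*:=4B_0/c_*$. Every arm is then pulled with probability at least $1/2$, and (8) gives $\omega_i\le2\kappa q_i$, as required.

**Short tasks.** If $T_i<T_*$, choose $\tilde\theta$ to maximize $V_{T_i}(\Phi_i\tilde\theta)$ subject to $\|\tilde\theta-\bar\theta_i\|_{U_i}\le\beta$ and $\|\Phi_i\tilde\theta\|_\infty\le\kappa$. Run its Bayes-optimal policy, or any policy if the constraints are infeasible.

Let $P$ and $\tilde P$ be the laws of the task's data under $\theta$ and $\tilde\theta$, and let $R$ be the total observed reward. Since $\theta$ is feasible, the loss is at most
$$\mathbb E_{\tilde P}R-\mathbb E_PR\le\sqrt{2(\mathbb E_PR^2+\mathbb E_{\tilde P}R^2)\,KL(P\|\tilde P)}.$$
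Here we used Cauchy–Schwarz and $\int(\sqrt{dP}-\sqrt{d\tilde P})^2\le KL(P\|\tilde P)$. Both second moments are $\lesssim T_*^2\lesssim1$, and
$$KL(P\|\tilde P)=\tfrac12\,\mathbb E_P\|\tilde\theta-\theta\|_{J_i}^2\le2\beta^2q_i^2.\qquad\square$$

## References

[1] Wan, R.; Ge, L.; and Song, R. 2021. Metadata-based multi-task bandits with Bayesian hierarchical models. In *NeurIPS*.

[2] Bastani, H.; Simchi-Levi, D.; and Zhu, R. 2022. Meta dynamic pricing: Transfer learning across experiments. *Management Science* 68(3).

[3] Peleg, A.; Pearl, N.; and Meir, R. 2022. Metalearning linear bandits by prior update. In *AISTATS*.

[4] Kveton, B.; Konobeev, M.; Zaheer, M.; Hsu, C.-W.; Mladenov, M.; Boutilier, C.; and Szepesvári, C. 2021. Meta-Thompson sampling. In *ICML*.

[5] Simchowitz, M.; Tosh, C.; Krishnamurthy, A.; Hsu, D.; Lykouris, T.; Dudík, M.; and Schapire, R. E. 2021. Bayesian decision-making under misspecified priors with applications to meta-learning. In *NeurIPS*.

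[6] Basu, S.; Kveton, B.; Zaheer, M.; and Szepesvári, C. 2021. No regrets for learning the prior in bandits. In *NeurIPS*.

[7] Hong, J.; Kveton, B.; Zaheer, M.; and Ghavamzadeh, M. 2022. Hierarchical Bayesian bandits. In *AISTATS*.

[8] Guan, J.; and Xiong, H. 2024. Improved Bayes regret bounds for multi-task hierarchical Bayesian bandit algorithms. In *NeurIPS*.

[9] Rimon, Z.; Tamar, A.; and Adler, G. 2022. Meta reinforcement learning with finite training tasks: A density estimation approach. In *NeurIPS*.

[10] Agarwal, A.; Ghuge, R.; and Nagarajan, V. 2024. Semi-bandit learning for monotone stochastic optimization. In *FOCS*.

[11] Auer, P. 2002. Using confidence bounds for exploitation-exploration trade-offs. *Journal of Machine Learning Research* 3.

[12] Lai, T. L. 1987. Adaptive treatment allocation and the multi-armed bandit problem. *Annals of Statistics* 15(3).

[13] Atsidakou, A.; Kveton, B.; Katariya, S.; Caramanis, C.; and Sanghavi, S. 2023. Finite-time logarithmic Bayes regret upper bounds. In *NeurIPS*.

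[14] Cesa-Bianchi, N.; Lugosi, G.; and Stoltz, G. 2006. Regret minimization under partial monitoring. *Mathematics of Operations Research* 31(3).

[15] Weitzman, M. L. 1979. Optimal search for the best alternative. *Econometrica* 47(3).

[16] Berry, D. A. 1972. A Bernoulli two-armed bandit. *Annals of Mathematical Statistics* 43(3).

[17] Lattimore, T.; and Szepesvári, C. 2020. *Bandit Algorithms*. Cambridge University Press.

[18] Abbasi-Yadkori, Y.; Pál, D.; and Szepesvári, C. 2011. Improved algorithms for linear stochastic bandits. In *NeurIPS*.
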